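# A multiscale approach to near-optimal clustering of planar functional images with connected classes and generic mean curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an image of $N$ pixels, each carrying a curve observed at $n$ points in Gaussian noise of known level. The mean curve is constant on each of an unknown number of classes. For classes of $m$ pixels whose means are separated by about $\Delta$, clustering is statistically possible once $\Delta^2$ exceeds $1+\sqrt{n/m}$ by a logarithmic factor. With many classes and no spatial structure, known polynomial-time methods can require a signal larger by a power of $N$.

We show that this gap disappears in a planar image when every class is connected and the mean curves are nearly orthogonal, with nearly equal norms. The classes may have arbitrary shapes and arbitrary sizes of at least $m$. A polynomial-time procedure based on *Recursive Dyadic Partitioning* recovers them exactly. For independent centred isotropic Gaussian mean curves and $n\ge C\log^7N$, its signal requirement is optimal up to logarithmic factors. For low-degree polynomial methods, we prove that a gap returns in three spatial dimensions, and also in the plane if one mean curve may vanish.

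KEYWORDS: Mixture model; Recursive dyadic partition; Planar separators; Computational gap; Low-degree polynomials.

## 1. INTRODUCTION

In this paper we determine what spatial structure can contribute to the unsupervised clustering of high-dimensional pixel curves. Such curves arise in functional MRI, spectroscopic imaging and remote sensing. Antoniadis, Bigot and von Sachs (2006) combined a Gaussian mixture model for their wavelet coefficients with recursive dyadic partitioning (RDP) of the image. Their examples suggest that a *multiscale* method can improve on a *monoscale* one, which treats the pixels as an unordered sample. Their theory for the spatial step concerns two regions with a Lipschitz boundary, and takes the class densities as known. We ask whether spatial structure also helps to learn the classes, when they are numerous and have no regularity of shape.

The monoscale problem supplies the benchmark. Suppose that $N$ pixels fall into $L$ classes of size $m=N/L$, and that the $n$-dimensional class means are at distance about $\Delta$ from one another. Up to logarithmic factors, the statistical threshold is

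$$\Delta^2\asymp 1+\sqrt{n/m}. \tag{1}$$

In high dimension, the best known polynomial-time methods require

$$\Delta^2\gtrsim \sqrt{n/m}\;\sqrt{\min(L,m)}. \tag{2}$$

A hard phase was predicted by Lesieur *et al.* (2016). Even, Giraud and Verzelen (2024, 2025) established (1), and proved that low-degree polynomials fail below (2), up to logarithms, when the labels and the means are drawn independently at random.

We prove that, for random means, one topological assumption removes this obstacle. **If every class is a connected subset of the planar image, then (1) is attained in polynomial time, up to logarithmic factors.** The same guarantee holds for deterministic means with a restricted isometry property. The classes may be one pixel wide, wound around one another, and of very different sizes. For $L=m=\sqrt N$, the gain over (2) is $N^{1/4}$, up to logarithms.

Earlier spatial methods gain by averaging over blocks that lie mostly within one class. This is the case for dyadic CART and its relatives (Donoho 1997; Kolaczyk *et al.* 2005; Madrid Padilla *et al.* 2021), and for the supervised high-dimensional procedure of Girard (2010). Two-class models whose labels form a slowly switching Markov chain also have long homogeneous blocks (Zhang and Weinberger 2022; Karagulyan and Ndaoud 2024; Kaddouri and Ndaoud 2026). In our model most small squares may contain several classes. For principal components with path- or tree-structured support, Wang *et al.* (2023) found that computational barriers can persist. We know of no earlier result that closes the gap between (1) and (2) under a connectivity assumption.

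Our procedure averages over squares that mix many classes. It maintains a weighted average of pixel curves, called a template, and concentrates it step by step on a single class. Planarity ensures that this is possible: since connected classes cannot cross, a template that is not yet concentrated can be improved, or cut in two at little cost. The cut can be found on an RDP coarse enough for the noise to be negligible. Spectral bisection is a standard tool in image segmentation (Shi and Malik 2000), and its success on planar graphs was explained by Spielman and Teng (2007). Here the relevant planar graph is the contact graph of the unknown classes, which is never observed.

Section 2 describes the model and the procedure. Section 3 gives the two propositions behind it, the main theorem, and a matching lower bound. Section 4 shows by two examples that planarity and the assumption on the means both matter. Section 5 discusses what remains open. The proofs are in the Appendix.

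## 2. SPATIAL FRAMEWORK AND PROPOSED METHODOLOGY

### 2.1 Model description

The image is an $r\times r$ grid, with $r=2^J$ and $N=r^2$. Two pixels are adjacent if they share a side. The image is partitioned into classes, and $c(i)$ denotes the class of pixel $i$. We identify a class with its set of pixels.

We work with the wavelet coefficients of the pixel curves. The noise variances may depend on the wavelet scale, but we assume that they are known and common to all classes. After standardisation,

$$\mathbf w_i=\theta_{c(i)}+\varepsilon_i\in\mathbb R^n,\qquad \varepsilon_i\ \text{independent }\mathcal N(0,I_n). \tag{3}$$

The procedure is given two numbers $m$ and $\Delta$, but not the number of classes. Put

$$\Lambda=\log_2N,\qquad \delta=\delta_0/\Lambda,\qquad T=\lceil\Lambda/\delta\rceil,\qquad k=(2T+7)^2m+1,$$

where $\delta_0$ is a small absolute constant. Thus $k$ is of order $m\Lambda^4$. We make two assumptions.

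**(C)** Every class is connected and has at least $m$ pixels.

**(O)** For every vector $y=(y_c)$ with at most $k$ nonzero entries,
$$(1-\delta)\Delta^2\|y\|^2\le\Big\|\sum_cy_c\theta_c\Big\|^2\le(1+\delta)\Delta^2\|y\|^2 .$$

Condition (O) is the restricted isometry property of Candès and Tao (2005). It is measured from a known origin, so any common baseline curve must have been removed. We say that the means are *Gaussian* if they are independent $\mathcal N(0,(\Delta^2/n)I_n)$ vectors, independent of the partition and of the noise.

We take $m$ to be a power of two when running the procedure. Rounding it down changes only constants. The letter $C$ denotes absolute constants whose value may vary.

### 2.2 Templates on recursive dyadic partitions

An RDP $\mathcal P$ is obtained from the whole image by repeatedly splitting a square into four. We write $|\mathcal P|$ for the number of splits, so $\mathcal P$ has $3|\mathcal P|+1$ cells. There are at most $16^M$ RDPs with $M$ splits. For a set $U$ of pixels, let $F(\mathcal P,U)$ be the space of functions that vanish outside $U$ and are constant on $A\cap U$ for every cell $A$.

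For a dyadic square $A$ of side $s_A$, let $A^*$ be the union of $A$ and the at most eight surrounding dyadic squares of the same side. A class meeting $A$ contains a connected set of $s_A$ pixels that meets $A$, provided $s_A\le m$. Therefore

$$|c\cap A^*|\ge s_A\qquad\text{whenever } c\cap A\neq\emptyset\text{ and }s_A\le m. \tag{4}$$

Dyadic squares of side $h=\min(m,r)$ are called *tiles*.

For a nonzero function $f$ on the pixels, with Euclidean norm $\|f\|$, define

$$y_c(f)=\sum_{i\in c}f(i),\qquad K(f)=\sum_cy_c(f)^2,\qquad R(f)=K(f)/\|f\|^2\le N .$$

If $f$ is the indicator of a set, then $R(f)$ is the average, over its pixels, of the number of pixels of the set in the same class. Writing $v_+$ and $v_-$ for positive and negative parts, we have

$$K(|v|)\ge K(v),\qquad K(v)\le K(v_+)+K(v_-). \tag{5}$$

Draw independent $\zeta_i\sim\mathcal N(0,I_n)$, and set $\mathbf w_i^{(1)}=\mathbf w_i+\zeta_i$ and $\mathbf w_i^{(2)}=\mathbf w_i-\zeta_i$. These are two independent copies of (3) with noise variance 2. From the first copy we compute

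$$\hat K(f)=\frac{\big\|\sum_if(i)\mathbf w_i^{(1)}\big\|^2-2n\|f\|^2}{\Delta^2},\qquad \hat R(f)=\frac{\hat K(f)}{\|f\|^2},\qquad \Phi(f)=\frac{\hat R(f)}{|\operatorname{supp}f|^{1/\Lambda}} .$$

The denominator of $\Phi$ lies between 1 and 2, and acts as a mild penalty on the support. A *template* is a nonnegative function of norm one.

### 2.3 Overall procedure

The classes are found one at a time. Let $U$ be the set of pixels not yet assigned, initially the whole image.

1. **Initialisation.** Choose a tile $B$ maximising $|B\cap U|$. Let $f$ be the normalised indicator of $B^*\cap U$. Let $\mathcal P$ be the smallest RDP in which each tile of $B^*$ is a cell.

2. **Refinement.** Put $\mu=\hat R(f)$ and $u=A_1\Lambda^5\mu$, where $A_1$ is a large absolute constant. Call $p_A=\sum_{i\in A}f(i)^2$ the *mass* of a set $A$. Build an RDP $\mathcal Q$ by splitting each square $A$ that is not a pixel and satisfies either $p_A>1/u$, or both $p_A>0$ and $s_A>h$. This way of equalising mass goes back to Birman and Solomjak (1967).

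   Let $\mathcal Q'$ consist of the cells of $\mathcal Q$ that have positive mass and are not pixels, and put
   $$g=\mathbf 1_U\sum_{A\in\mathcal Q'}\frac{\sqrt{p_A}}{s_A}\,\mathbf 1_{A^*}. \tag{6}$$
   Let $\mathcal P^+$ be the smallest common refinement of $\mathcal P$ and $\mathcal Q$ in which each $A^*$, $A\in\mathcal Q'$, is a union of cells. Put $F^+=F(\mathcal P^+,\operatorname{supp}f)$.

3. **Candidates.** Let $v_1,v_2$ be the two leading eigenvectors of the quadratic form $\hat K$ on $F^+$. Choose a nonzero $v$ in their span such that $v_+$ and $v_-$ are each supported on at most half of $\operatorname{supp}f$. The candidates are the nonzero functions among
   $$|v_1|,\qquad v_+,\qquad v_-,\qquad g.$$
   If $\dim F^+=1$, omit $v_\pm$.

4. **Move or stop.** If some candidate $f'$ has $\Phi(f')\ge(1+\delta)\Phi(f)$, replace $(f,\mathcal P)$ by $(f'/\|f'\|,\mathcal P^+)$ and return to Step 2. Otherwise go to Step 5.

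5. **Classification.** For $j\in U$, compute
   $$S_j=\Delta^{-2}\Big(\big\langle \mathbf w_j^{(2)},\textstyle\sum_if(i)\mathbf w_i^{(2)}\big\rangle-2nf(j)\Big).$$
   Declare $\{j\in U:S_j>\sqrt\mu/2\}$ to be a class and remove it from $U$. Return to Step 1 unless $U$ is empty.

Ties are broken by a fixed rule. The procedure aborts if $\mu\le0$, if the search for one class reaches $T$ moves, or if Step 5 returns the empty set.

The function $v$ of Step 3 exists. Consider $v_1\cos t+v_2\sin t$ as $t$ runs round the circle. The angles at which it is positive on more than half of $\operatorname{supp}f$ form an open set, as do the angles at which it is negative on more than half. These sets are disjoint and antipodal, so they cannot cover the circle. A suitable angle is found among those at which a coordinate changes sign. The whole procedure therefore uses a number of arithmetic operations and symmetric eigendecompositions that is polynomial in $N$ and $n$.

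## 3. STATISTICAL ASPECTS OF THE MULTISCALE PROCEDURE

Our signal condition is

$$\Delta^2\ge C_0\Big(\Lambda^{10}+\Lambda^5\sqrt{n/m}\Big). \tag{7}$$

### 3.1 Accuracy of the empirical criterion

The first proposition says that a value of $R$ of order $\mu$ can be estimated accurately on every RDP with about $\mu$ cells. The *zone* of a tile is the union of the tiles at most $T+2$ tiles away from it in each direction.

**Proposition 3.1.** *Fix $\delta_0$ and a constant $A_2$. Assume (C), (O) and (7), with $C_0$ and $N$ large enough. With probability at least $1-N^{-2}$,*

$$|\hat R(v)-R(v)|\le2\delta R(v)+\delta\mu \tag{8}$$

*holds simultaneously for every union $U$ of classes, every $\mu\ge m/20$, every RDP with $|\mathcal P|\le A_2\Lambda^8\mu$, and every nonzero $v\in F(\mathcal P,U)$ supported in a zone.*

Proof: see Appendix.

### 3.2 Separation of a template

The second proposition says that such a coarse RDP is fine enough to separate the classes. It is deterministic, and it is where planarity is used.

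**Proposition 3.2.** *Assume (C). Let $U$ be a union of classes, let $f$ be a template supported in $U$, and let $u>0$. Define $\mathcal Q$ and $g$ as in Step 2. Then $\|g\|^2\le41\Lambda$. Moreover, there is a union $X$ of cells of $\mathcal Q$ with*

$$p_X\le C\sqrt{K(g)/u},$$

*and a partition of $\operatorname{supp}f\setminus X$ into parts such that:*

*(a) each part is the intersection of $\operatorname{supp}f$ with a union of cells of $\mathcal Q$;*

*(b) no class meets two parts;*

*(c) each part has mass at most $2/3$ or lies in a single class.*

Proof: see Appendix.

### 3.3 Exact clustering at the statistical limit

**Theorem 3.3.** *There are absolute constants $\delta_0,A_1,C_0,N_0$ such that the following holds. If $N\ge N_0$ and (C), (O) and (7) are satisfied, then the procedure of Section 2.3 returns exactly the true partition with probability at least $1-1/N$.*

**Corollary 3.4.** *Assume (C), and let the means be Gaussian. There is an absolute constant $C$ such that, if $N\ge N_0$,*

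$$n\ge C\Lambda^7\qquad\text{and}\qquad\Delta^2\ge C\Big(\Lambda^{10}+\Lambda^5\sqrt{n/m}\Big),$$

*then a polynomial-time procedure, given $m$ and $\Delta$, recovers the partition exactly with probability at least $1-2/N$.*

Only the logarithmic factors in this signal condition can be improved, whatever the computing time.

**Proposition 3.5.** *Let the means be Gaussian, let $N\ge3m+1$, and suppose that $\Delta^2\le\frac14\big(1+\sqrt{n/m}\big)$. For every estimator there is a partition satisfying (C) that it fails to recover with probability at least $1/4$.*

Proofs: see Appendix.

## 4. TWO EXAMPLES IN WHICH A GAP REMAINS

We use the low-degree framework in which the barrier (2) was established. The statements below are unconditional theorems about polynomials in the data. Failure at degrees much larger than $\log N$ is commonly taken as evidence against polynomial-time methods, but it does not prove that all of them fail.

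### 4.1 Three-dimensional images

Consider (3) on an $r\times r\times r$ grid of $N=r^3$ voxels, adjacent when they share a face. Let $M_{ij}=\mathbf 1\{c(i)=c(j)\}$ be the co-membership matrix.

**Theorem 4.1.** *Let $r=\gamma^{16}$, where the integer $\gamma$ tends to infinity, and put $m=N^{11/16}/16$. There is a random partition that satisfies (C) with probability tending to one and has the following property. If the means are Gaussian, $D\ge2$, and*

$$\Delta^2\le\frac{N^{1/96}}{8(3D)^{10}}\sqrt{n/m},$$

*then every matrix $\hat M$ whose entries are polynomials of degree at most $D$ in the data satisfies*

$$\mathbb E\|\hat M-M\|_F^2\ge(1-o(1))\,\mathbb E\|M\|_F^2 .$$

Proof: see Appendix.

Such estimators are asymptotically no better than the zero matrix. For example, take $n\ge m$ and $\Delta^2=N^{1/200}\sqrt{n/m}$. In the plane, Corollary 3.4 gives exact recovery. In three dimensions, polynomials of degree up to $N^{1/2000}$ fail.

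### 4.2 A road on a background with zero mean

The next example indicates that (O) cannot be replaced by pairwise separation of the means. It is a version, with an unknown mean curve, of the path detection problem of Arias-Castro *et al.* (2008). Like their lower bound, it uses unpredictable paths.

**Proposition 4.2.** *Let $m\to\infty$ and $r\ge4m$. There is a random partition of the planar image into a road and a background, always satisfying (C), with the following property. Under $\mathbb P_1$, let the background have mean $0$ and the road an independent $\mathcal N(0,(\Delta^2/n)I_n)$ mean. Under $\mathbb P_0$, let all means be $0$. If $D\le n$ and*

$$\Delta^2=o\big(\sqrt{n/D}\,/\log^3m\big),$$

*then $\mathbb E_1P=o(1)$ uniformly over polynomials $P$ of degree at most $D$ with $\mathbb E_0P=0$ and $\mathbb E_0P^2=1$.*

Proof: see Appendix.

## 5. CONCLUSION

For connected planar classes with Gaussian mean curves, and $n$ at least polylogarithmic in $N$, a multiscale procedure reaches the statistical limit of clustering in polynomial time, up to logarithms. It needs no smoothness of the boundaries and no balance between the classes. The spatial structure is used while the class curves are being learnt, rather than after a pixel-scale clustering.

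We have not optimised the logarithmic factors, and the constants are not intended for practical use. The argument requires one connected component per class, because identifying distant components can destroy the planarity of the contact graph. The case of several components remains open, as do unknown or class-dependent noise and the true size of the gap in three dimensions.

## APPENDIX

Throughout the proofs for Section 3, other than that of Proposition 3.5, $N$ is sufficiently large.

We use the standard bound on Gaussian matrices (Davidson and Szarek 2001). If $G$ is an $n\times d$ standard Gaussian matrix and $x\ge d$, then with probability at least $1-2e^{-x}$,

$$\sup_{\|v\|=1}\big|\|Gv\|^2-n\big|\le C(\sqrt{nx}+x). \tag{9}$$

**Proof of Proposition 3.1**

At most $k-1$ classes meet a given zone. If $h=m$, then by (4) each such class has at least $m$ pixels in the zone enlarged by one ring of tiles, a set of at most $(2T+7)^2m^2$ pixels. If $h=r<m$, there are fewer than $m$ classes altogether.

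Fix a zone $Z$, the set $U\cap Z$, and $\mathcal P$. The functions under consideration lie in $F=F(\mathcal P,U\cap Z)$. Put $x=4|\mathcal P|+k+4\Lambda\ge\dim F$. For $v\in F$ with $\|v\|=1$, write

$$\sum_iv(i)\mathbf w_i^{(1)}=s(v)+\sqrt2\,Gv,\qquad s(v)=\sum_cy_c(v)\theta_c .$$

In an orthonormal basis of $F$, the map $G$ is a standard Gaussian matrix. Apply (9) to $G$, and also to its projection on the deterministic space $s(F)$, whose dimension is at most $\dim F$. With probability at least $1-4e^{-x}$, uniformly in $v$,

$$\big|\|Gv\|^2-n\big|\le C(\sqrt{nx}+x),\qquad |\langle s(v),Gv\rangle|\le C\sqrt x\,\|s(v)\| .$$

By (O), $\big|\|s(v)\|^2-\Delta^2R(v)\big|\le\delta\Delta^2R(v)$. The cross term in the squared norm is therefore at most $\delta\Delta^2R(v)+Cx/\delta$ in absolute value. Hence

$$|\hat R(v)-R(v)|\le2\delta R(v)+C\,\frac{\sqrt{nx}+x/\delta}{\Delta^2}. \tag{10}$$

There are at most $N$ zones, and at most $2^k$ sets $U\cap Z$ for each. The probability that (10) fails for some choice is at most

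$$4N2^k\sum_{M\ge0}16^Me^{-4M-k-4\Lambda}\le N^{-2}.$$

If $\mu\ge m/20$ and $|\mathcal P|\le A_2\Lambda^8\mu$, then $x\le C'\Lambda^8\mu$, where $C'$ depends only on $\delta_0$ and $A_2$. By (7), the last term of (10) is then at most $\delta\mu$ when $C_0$ is large. ∎

**Proof of Proposition 3.2**

We use the following extension of the separator theorem of Lipton and Tarjan (1979); see Djidjev (2000) and Aleksandrov *et al.* (2007).

> *Give the vertices of a planar graph nonnegative weights with sum one, and nonnegative costs $b_c$. There is a vertex set $\mathcal S$ with $\sum_{c\in\mathcal S}b_c\le C(\sum_cb_c^2)^{1/2}$ whose removal leaves components of weight at most $2/3$.*

We first bound $\|g\|$. The squares in $\mathcal Q'$ have at most $J$ different sides. For each side, a pixel belongs to at most nine of the sets $A^*$. Since $|A^*|\le9s_A^2$, the Cauchy–Schwarz inequality gives

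$$\|g\|^2\le9J\sum_{A\in\mathcal Q'}\frac{p_A}{s_A^2}|A^*|\le81J\le41\Lambda .$$

Next we construct a planar graph on the classes contained in $U$. Each $A\in\mathcal Q'$ meets $U$. Run a breadth-first search inside $A$ starting from $A\cap U$, and give each pixel of $A\setminus U$ the class of the pixel from which it is reached. The enlarged classes are disjoint and connected. Their contact graph $H$ is a minor of the grid, so it is planar. Moreover, each $A\in\mathcal Q'$ is connected and is covered by the enlargements of the classes that meet it. Those classes therefore induce a connected subgraph of $H$.

Give class $c$ the weight $p_c$ and the cost

$$b_c=\sum_{A\in\mathcal Q':\,A\cap c\ne\emptyset}p_A .$$

Every $A\in\mathcal Q'$ has $p_A\le1/u$ and $s_A\le h\le m$. By (4) and (6),

$$y_c(g)\ge\sum_{A\in\mathcal Q':\,A\cap c\ne\emptyset}\sqrt{p_A}\ge\sqrt u\,b_c .$$

Thus $\sum_cb_c^2\le K(g)/u$. Let $\mathcal S$ be the resulting separator, and let $X$ be the union of the cells of $\mathcal Q'$ that meet a class of $\mathcal S$. Then

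$$p_X\le\sum_{c\in\mathcal S}b_c\le C\sqrt{K(g)/u}.$$

Partition $\operatorname{supp}f\setminus X$ according to the class of each pixel, with one part for each component of $H-\mathcal S$ and one part for each class in $\mathcal S$. Properties (b) and (c) follow.

For (a), consider a cell of $\mathcal Q$ that meets $\operatorname{supp}f\setminus X$. Either it is a single pixel, or it belongs to $\mathcal Q'$ and meets no class of $\mathcal S$. In the second case its classes induce a connected subgraph of $H-\mathcal S$. In both cases the cell meets only one part. ∎

**Proof of Theorem 3.3**

The constants are chosen in the order $\delta_0,A_1,A_2,C_0,N_0$. The constants written $C$ below do not depend on them. We work on the event of Proposition 3.1, which concerns only the first copy of the data. Fix any nonempty union $U$ of classes, and consider Steps 1–4.

*Step A: the search stays within the range of (8).*

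Let $f_t$ and $\mu_t=\hat R(f_t)$ be the template and its value after $t$ moves.

Every pixel of $B\cap U$ belongs to a class with at least $m$ pixels in $B^*$. This follows from (4) if $h=m$; otherwise $B^*$ is the whole image. By the choice of $B$, we have $|B^*\cap U|\le9|B\cap U|$. Hence $R(f_0)\ge m/9$. The initial RDP has at most $9J$ splits, so (8) with $\mu=m/20$ gives $m/10\le\mu_0\le2N$.

Since $\Phi$ increases at each move and its denominator lies in $[1,2]$,

$$\mu_t\ge(1+\delta)^t\,m/20,\qquad \mu_s\le2\mu_t\quad(s\le t). \tag{11}$$

A move extends the support by at most one ring of tiles. For $t\le T$, the template and all its candidates are therefore supported in the zone of $B$.

At each of the $J$ scales, Step 2 splits at most $u+(2T+5)^2$ squares in building $\mathcal Q$. Resolving the sets $A^*$ requires splitting only these squares and their neighbours, so $|\mathcal P^+|\le|\mathcal P|+9|\mathcal Q|$. By (11), at iteration $t\le T$,

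$$|\mathcal P^+|\le9J+9(T+1)J\big(2A_1\Lambda^5\mu_t+(2T+5)^2\big)\le A_2\Lambda^8\mu_t$$

for a suitable $A_2$. Thus (8) holds with $\mu=\mu_t$ for all candidates and all nonzero functions of $F^+$. Here we use $F^+\subset F(\mathcal P^+,U)$, which holds because $f_t\in F(\mathcal P^+,U)$.

In particular $\mu_{t+1}\le(1+2\delta)N+\delta\mu_t$, so $\mu_t\le2N$ by induction. By (11), the number of moves is at most $\log(40N)/\log(1+\delta)<T$. The search therefore stops without aborting.

*Step B: consequences of stopping.*

Let $f$ be the final template and $\mu=\hat R(f)$. By (8), $|K(f)-\mu|\le4\delta\mu$. Let $\lambda_1\ge\lambda_2$ be the two largest eigenvalues of the true form $K$ on $F^+$, with $\lambda_2=0$ if $\dim F^+=1$. We claim that

$$\lambda_1\le(1+C\delta)\mu,\qquad \lambda_2\le\Big(1-\frac1{2\Lambda}\Big)\mu,\qquad K(g)\le123\Lambda\mu. \tag{12}$$

The candidate $|v_1|$ is supported in $\operatorname{supp}f$ and was rejected, so $\hat R(|v_1|)<(1+\delta)\mu$. By (5) and (8),
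$$R(v_1)\le R(|v_1|)\le(1+C\delta)\mu .$$
Since $v_1$ maximises $\hat R$ on $F^+$, (8) gives the first inequality.

By (8) and the Courant–Fischer theorem, the function $v$ of Step 3 satisfies $\hat R(v)\ge(1-2\delta)\lambda_2-\delta\mu$. By (5), one of $v_\pm$ is nonzero and has $R(v_\pm)\ge R(v)$. Its support has at most half the size of $\operatorname{supp}f$, so its rejection gives $\hat R(v_\pm)<(1+\delta)2^{-1/\Lambda}\mu$. Using (8) again,
$$\lambda_2\le(1+C\delta)2^{-1/\Lambda}\mu .$$
This implies the second inequality when $\delta_0$ is small.

Finally, if $g\neq0$, its rejection gives $\hat R(g)<2(1+\delta)\mu$, so $R(g)\le3\mu$. Together with $\|g\|^2\le41\Lambda$, this proves (12).

*Step C: the final template is concentrated on one class.*

Apply Proposition 3.2. By (12) and the choice $u=A_1\Lambda^5\mu$,
$$p_X\le CA_1^{-1/2}\Lambda^{-2}\le\delta^2$$
if $A_1$ is large. The function $f\mathbf 1_X$ belongs to $F^+$, so $K(f\mathbf 1_X)\le\lambda_1\delta^2$. The triangle inequality for the seminorm $\sqrt K$ gives

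$$K(f-f\mathbf 1_X)\ge(1-C\delta)\mu .$$

Suppose that every part has mass at most $0.98$. Then the parts can be arranged in two groups, each of mass at least $0.01$. Indeed, take as the first group any single part of mass at least $0.01$; if there is none, add parts until their total first reaches $0.01$.

Write $f-f\mathbf 1_X=f_a+f_b$ according to these groups. By (a), both functions belong to $F^+$. By (b), they are orthogonal both for the Euclidean inner product and for $K$. Consequently

$$K(f_a)\ge(1-C\delta)\mu-\lambda_1\big(1-\|f_a\|^2\big)\ge\big(\|f_a\|^2-C\delta\big)\mu .$$

Since $\|f_a\|^2\ge0.01$, we obtain $R(f_a)\ge(1-C\delta)\mu$. The same holds for $f_b$, and hence on their two-dimensional span. Thus $\lambda_2\ge(1-C\delta)\mu$, which contradicts (12) when $\delta_0$ is small.

Some part therefore has mass greater than $0.98$. By (c), it lies in a single class $c_0$. The restriction of $f$ to the complement of this part belongs to $F^+$ and has squared norm below $0.02$. Hence $\sum_{c\ne c_0}y_c(f)^2\le0.02\lambda_1$. Since $f\ge0$ and $|K(f)-\mu|\le4\delta\mu$,

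$$y_{c_0}(f)\ge0.98\sqrt\mu,\qquad 0\le y_c(f)\le0.15\sqrt\mu\quad(c\ne c_0). \tag{13}$$

*Step D: exact classification.*

Consider an ideal run in which Step 5 is replaced by removal of the true class $c_0$ from (13). Its sets $U$ are unions of classes, so Steps A–C apply in every round. It has at most $N$ rounds, and its templates are independent of the second copy of the data.

Condition on the first copy. Fix one of these final templates $f$ and a pixel $j$. Put $s=\sum_cy_c(f)\theta_c$, and let $\xi_i$ be the noise in $\mathbf w_i^{(2)}$. Then

$$\Delta^2S_j=\langle\theta_{c(j)},s\rangle+\Big\langle\theta_{c(j)},\sum_if(i)\xi_i\Big\rangle+\langle\xi_j,s\rangle+\Big(\Big\langle\xi_j,\sum_if(i)\xi_i\Big\rangle-2nf(j)\Big).$$

Apply (O) to the classes meeting the zone together with $c(j)$; there are at most $k$ of them. The first term differs from $\Delta^2y_{c(j)}(f)$ by at most $\delta\Delta^2\sqrt{K(f)}$. The next two terms are centred Gaussian, with variances at most $C\Delta^2$ and $C\Delta^2\mu$. The last is a sum of $n$ independent centred variables with bounded subexponential norms.

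The Gaussian tail bound and Bernstein's inequality give, with probability at least $1-N^{-4}$,

$$|S_j-y_{c(j)}(f)|\le2\delta\sqrt\mu+\frac{C\sqrt\Lambda\,(1+\sqrt\mu)}{\Delta}+\frac{C(\sqrt{n\Lambda}+\Lambda)}{\Delta^2}\le0.1\sqrt\mu .$$

The last inequality uses (7) and $\mu\ge m/20$.

By a union bound, this holds for every pixel in every round with probability at least $1-N^{-2}$. By (13), Step 5 then returns exactly $c_0$. By induction, the actual run coincides with the ideal run. The total failure probability is at most $2N^{-2}\le1/N$. ∎

**Proof of Corollary 3.4**

There are at most $N$ classes. By (9) and a union bound over sets of at most $k$ classes, Gaussian means satisfy (O) with probability at least $1-1/N$ whenever $n\ge C\delta^{-2}k\Lambda$. This is implied by $n\ge C_1\Lambda^7m$, for an absolute constant $C_1$.

Let $m'$ be the largest power of two not exceeding $\min\{m,\,n/(C_1\Lambda^7)\}$. It exists by the assumption on $n$. Condition (C) holds with $m'$ in place of $m$, and so does (O) with probability at least $1-1/N$. Moreover,

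$$\Lambda^5\sqrt{n/m'}\le C\big(\Lambda^5\sqrt{n/m}+\Lambda^{17/2}\big).$$

Thus (7) holds for $m'$, and Theorem 3.3 applies. ∎

**Proof of Proposition 3.5**

Number the pixels along a Hamiltonian path of the grid. Put pixels $1,\dots,m$ in a first class, pixels $m+2,\dots,2m+1$ in a second, and all later pixels in a third. Assigning pixel $m+1$ to the first or to the second class gives two partitions satisfying (C).

The other pixels have the same joint law under both partitions. Put $\sigma^2=\Delta^2/n$. Given those pixels, the coordinates of $\mathbf w_{m+1}$ are independent Gaussians, with a common variance of at least one. Their means are the posterior means of the coordinates of $\theta_1$ or of $\theta_2$. These posterior means are independent and centred, with variance $m\sigma^4/(1+m\sigma^2)$.

The Kullback–Leibler divergence between the two laws of the data is therefore at most

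$$\frac{nm\sigma^4}{1+m\sigma^2}=\frac{\Delta^4}{\Delta^2+n/m}\le\min\{\Delta^2,\ \Delta^4m/n\}\le\frac12 .$$

By Pinsker's inequality, their total variation distance is at most $1/2$. One of the two failure probabilities is thus at least $1/4$. ∎

**Proof of Theorem 4.1**

*Step A: the partition.*

Put $b=\gamma^4$ and $L=\gamma^{15}$, so that $r=b^4$. Cut the cube into horizontal slabs of thickness $\gamma^2$. In one slab, use coordinates $(x_1,x_2,x_3)$ with $1\le x_3\le\gamma^2$.

For each value of $x_2$, the voxels with $x_3\in\{1,\gamma^2\}$ or $x_1=1$ form a connected U-shaped set, which we call a *rod*. Divide the values of $x_2$, and hence the rods, into *blocks* of $b$ consecutive values. For each block $\beta$ and each $x_1\ge2$, call
$$\{x_1\}\times\beta\times\{2,\dots,\gamma^2-1\}$$
a *plate*. Rotate every second slab through a right angle about the vertical axis.

Rods and plates partition the cube. There are $L^2$ rods, each with at most $3r$ voxels. Each block has $r-1$ plates, each with at most $b^{3/2}$ voxels. A plate touches every rod of its block, and a rod touches every rod of the adjacent slabs.

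Give the rods independent uniform labels in $\{1,\dots,L\}$. Each plate independently chooses a uniform rod of its block and copies its label. By Chernoff and union bounds, the following hold with probability tending to one:

- every label occurs in every slab, since its expected number of rods there is $r/L=\gamma$;
- every label is carried by at least $L/2$ rods;
- every rod is chosen by at least $(r-1)/(2b)$ plates.

The first property makes every class connected. The other two give each class at least
$$\frac L2\cdot\frac{r-1}{2b}\cdot b(\gamma^2-2)\ge\frac{\gamma^{33}}{16}=m$$
voxels. This proves (C).

*Step B: reduction to cumulants of $M$.*

We use Theorem 2.2 of Schramm and Wein (2022). Suppose that $Y=X+Z$, where $Z$ is standard Gaussian and independent of $(x,X)$, and all moments are finite. Then every polynomial $P$ of degree at most $D$ satisfies

$$\mathbb E(P(Y)-x)^2\ge\mathbb Ex^2-\sum_{j=0}^D\frac1{j!}\sum_{a_1,\dots,a_j}\kappa(x,X_{a_1},\dots,X_{a_j})^2,$$

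where $\kappa$ denotes the joint cumulant.

Take $x$ to be an entry of $M$, and $X$ to be the array of voxel means. Following Even *et al.* (2025), condition on the labels. Then $x$ is constant, and the $n$ columns of $X$ are independent centred Gaussian vectors with covariance $(\Delta^2/n)M$.

By the law of total cumulance, the terms with odd $j$ vanish. For $j=2d$, the cumulant is a sum over the $(2d-1)!!$ pairings of $a_1,\dots,a_{2d}$, with each pair replaced by its conditional covariance. Apply the Cauchy–Schwarz inequality and use $((2d-1)!!)^2\le(2d)!$. Summing over the entries of $M$ gives

$$\mathbb E\|\hat M-M\|_F^2\ge\mathbb E\|M\|_F^2-\|\mathbb EM\|_F^2-\sum_{1\le d\le D/2}(\Delta^4/n)^d\,V_{d+1}, \tag{14}$$

where

$$V_\ell=\sum_{i_1,\dots,i_{2\ell}}\kappa\big(M_{i_1i_2},\dots,M_{i_{2\ell-1}i_{2\ell}}\big)^2 .$$

*Step C: a bound on $V_\ell$.*

We prove that

$$V_\ell\le(3\ell)^{10\ell}r^{2\ell}L^2\qquad(\ell\ge2). \tag{15}$$

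Let $\tau(i)$ be the rod containing voxel $i$, or the rod chosen by its plate. Then

$$M_{ii'}=\sum_{t,t'}\mathbf 1\{\tau(i)=t,\ \tau(i')=t',\ t\text{ and }t'\text{ have the same label}\},$$

where the sum is over the possible values of $\tau(i)$ and $\tau(i')$. By multilinearity, each cumulant in $V_\ell$ is a sum of cumulants $\kappa(\mathbf i,\mathbf t)$ of $\ell$ such indicators, indexed by $\mathbf t=(t_1,\dots,t_{2\ell})$.

The *pattern* of $(\mathbf i,\mathbf t)$ records which $i_j$ lie in plates, which of those plates coincide, and which $t_j$ coincide. There are at most $(3\ell)^{4\ell}$ patterns. For a given pattern, define:

- $a$, the number of indices $j$ with $i_j$ in a plate;
- $p$, the number of distinct plates;
- $e$, the number of distinct pairs (plate of $i_j$, rod $t_j$);
- $q$, the number of distinct rods $t_j$;
- $s$, the number of components of the graph on these rods with edges $\{t_{2j-1},t_{2j}\}$;
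- $z$, the number of these rods that occur only at indices $j$ with $i_j$ in a plate.

In the expansion of a cumulant in moments, the absolute values of the coefficients sum to at most $\ell^\ell$. A nonzero moment has one factor $1/b$ for each distinct plate–rod pair involved. It has one factor $1/L$ for each edge of a spanning forest of the rod graph involved. Both counts are subadditive over groups of indicators. Therefore

$$|\kappa(\mathbf i,\mathbf t)|\le\ell^\ell\,b^{-e}L^{-(q-s)}. \tag{16}$$

A joint cumulant vanishes if its arguments split into two independent groups. This restricts the contributing patterns in two ways.

First, the graph formed by the rod–rod edges and the plate–rod pairs must be connected. Contracting its rod components gives

$$e\ge p+s-1. \tag{17}$$

Second, suppose that a rod occurs exactly once in $\mathbf t$. The event that it has the same label as its partner is independent of the labels of all other rods. The indicator containing it is thus independent of all the other indicators, unless it involves a plate that occurs at more than one index. At most $2(a-p)$ indices lie in such repeated plates, so at most $4(a-p)$ rods occur exactly once. Counting the occurrences of the $z$ rods gives $2z-4(a-p)\le a$, that is,

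$$z\le a/2+2(a-p). \tag{18}$$

We now count the pairs $(\mathbf i,\mathbf t)$ with a given contributing pattern. Order the rod components so that each one after the first has a rod sharing a plate with an earlier rod. That rod has at most $b$ possible values, and every other rod has at most $L^2$. Each plate then has at most $r$ possible values. Choosing the voxels within their rods and plates gives a total of at most

$$L^{2(q-s+1)}\,b^{s-1}\,r^p\,(3r)^{2\ell-a}\,b^{3a/2}. \tag{19}$$

For fixed $\mathbf i$, at most $b^z$ tuples $\mathbf t$ have the given pattern. Apply the Cauchy–Schwarz inequality over patterns and over these tuples. By (16) and (19),

$$V_\ell\le(3\ell)^{8\ell}\ell^{2\ell}(3r)^{2\ell}L^2\,\max\ b^{\,z+s-1-2e+3a/2}\,r^{\,p-a},$$

where the maximum is over contributing patterns. By (17), $s-1-2e\le-2p$. With (18), the exponent of $b$ is at most $4(a-p)$. Since $r=b^4$, the maximum is at most one, which proves (15).

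*Step D: conclusion.*

The assumption on $\Delta$ is equivalent to $r\Delta^2/\sqrt n\le\frac12(3D)^{-10}$. For $1\le d\le D/2$, we have $d+1\le\min(D,2d)$. By (15), the sum in (14) is at most
$$r^2L^2\sum_{d\ge1}4^{-d}\le\gamma^{62}.$$

Two voxels that are not in the same rod or the same plate share a label with probability at most $1/b+1/L\le2/b$. Hence
$$\|\mathbb EM\|_F^2\le3rN+\frac2b\,\mathbb E\|M\|_F^2,\qquad 3rN=3\gamma^{64}.$$

Finally, $\|M\|_F^2\ge N^2/L=\gamma^{81}$. Both subtracted terms in (14) are therefore $o(\mathbb E\|M\|_F^2)$. ∎

**Proof of Proposition 4.2**

By Theorem 1.4 of Häggström and Mossel (1998), there is an integer-valued process $(W_t)$, with $W_0=0$ and increments $\pm1$, such that for all $t\ge0$, $j\ge1$ and $x$,

$$\mathbb P(W_{t+j}=x\mid W_0,\dots,W_t)\le C\log^2(j+1)/j .$$

Let the road consist of the pixels $(t+1,\ r/2+W_{t-1})$ and $(t+1,\ r/2+W_t)$, for $1\le t\le m$. It is connected, has $2m$ pixels, and avoids the border of the image. It meets each column in an interval, so every background pixel is joined vertically to the border within the background. Thus (C) holds.

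Let $I$ be the number of pixels common to two independent roads, built from $W$ and $W'$. Then $I\le2\sum_{t\le m}\mathbf 1\{|W_t-W_t'|\le2\}$. Condition on $W'$, expand the $j$th power, and apply the preceding bound at the ordered times. This gives

$$\mathbb EI^j\le j!\,(C\log^3m)^j .$$

In an additive standard Gaussian model with random signal $X$, the supremum of $(\mathbb E_1P)^2$ over the polynomials in the statement equals $\sum_{j=1}^D\mathbb E\langle X,X'\rangle^j/j!$, where $X'$ is an independent copy of $X$ (Kunisky *et al.* 2019, Theorem 2.6).

Here $\langle X,X'\rangle=I\langle\theta,\theta'\rangle$, where $\theta$ and $\theta'$ are the two road means. Odd moments vanish. For $2d\le D\le n$,

$$\mathbb E\langle\theta,\theta'\rangle^{2d}=\Big(\frac{\Delta^2}{n}\Big)^{2d}(2d-1)!!\prod_{i=0}^{d-1}(n+2i)\le\Big(\frac{2D\Delta^4}{n}\Big)^d .$$

The supremum is therefore at most $\sum_{d\ge1}(CD\Delta^4\log^6m/n)^d=o(1)$. ∎
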